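# Learning Gaussian Graphical Models from a Constant Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kelner, Koehler, Meka and Moitra showed that walk-summable Gaussian graphical models on $n$ variables can be learned efficiently from $O(\log n)$ samples, at any condition number. We determine, for each individual walk-summable model, how many samples are needed to learn a given fraction of its graph. The answer is a dimension, the growth exponent of balls in a scale-free version of effective resistance, and it can be independent of $n$. One polynomial-time algorithm attains it on every instance, up to a factor depending only on the edge strength and the accuracy. This holds even against estimators that are told the model up to the order and scale of its variables.

For recovering a positive fraction of the edges we find the exact number of samples: $m$ suffice if and only if an associated Green's function is bounded. A Gaussian random walk needs exactly four. For the free field on any bounded-degree planar graph, $(2+o(1))\log n/\log\log n$ samples recover almost every neighborhood, and the square grid shows that the constant $2$ is optimal.

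## 1 Introduction

### 1.1 Background

Let $X\sim N(0,\Sigma)$ have precision matrix $\Theta=\Sigma^{-1}$. The graph of this Gaussian graphical model (GGM) joins $i$ and $j$ when $\Theta_{ij}\neq0$. The model is *$\kappa$-nondegenerate* if $|\Theta_{ij}|\ge\kappa\sqrt{\Theta_{ii}\Theta_{jj}}$ on every edge. We call it *walk-summable* if some rescaling of the variables makes $\Theta$ symmetric diagonally dominant (SDD). This covers the original definition [MJW, RTT], all attractive models, and in particular all Gaussian free fields (GFFs).

For fixed degree and $\kappa$, the graph can be recovered from $O(\log n)$ samples without a condition number bound [MVL]. For walk-summable models this can be done in fixed polynomial time [KKMM]. Since $\Omega(\log n)$ samples are necessary [WWR], the dependence on $n$ might seem settled.

That lower bound, however, concerns exact recovery in the worst case. It does not say how many samples it takes to learn 99% of a particular model with long-range dependence, and such models are the reason for dropping condition number bounds in the first place. One experiment in [KKMM] suggests that the answer can be much smaller. For a Gaussian random walk, the number of samples their algorithms needed for approximate recovery did not grow with $n$ at all. We therefore ask:

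*How many samples does a given model require, and can one efficient algorithm achieve this number for all models at once?*

### 1.2 Our Results

We first fix a benchmark. A *copy* of $\Theta$ is a model obtained by permuting the variables and multiplying each by a nonzero constant. Consider estimators that see $m$ samples and guess one neighbor $f(i)$ of each node $i$. Define
$$p_m(\Theta)=\sup_f\ \inf_{\text{copies }\Theta'}\ \frac1n\sum_i\Pr_{\Theta'}\big(f(i)\text{ is a neighbor of }i\big).$$
The estimator may be randomized, may use unlimited time, and may depend on $\Theta$.

The relevant geometry is given by
$$r_{ij}=\Theta_{ii}\operatorname{Var}(X_i\mid X_j)\ \ge 1\qquad(j\ne i).$$
This compares predicting $X_i$ from $X_j$ with predicting it from all other variables. In a GFF it is essentially an effective resistance. Call two distinct nodes *peers* if their variance inflation factors $\Theta_{ii}\Sigma_{ii}$ and $\Theta_{jj}\Sigma_{jj}$ are within a factor of $4$. The *dimension* $\dim(i)$ is the least $D\ge0$ such that
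$$\#\{\text{peers } j\text{ of }i:\ r_{ij}\le t\}\le(2t)^D\qquad\text{for all }t\ge1 .$$
It is always at most $\log_2 n$.

#### Instance-optimal learning

**Theorem 1** (Informal version of Theorems 4 and 5 and Corollary 1). *In a $\kappa$-nondegenerate walk-summable GGM, nearly all nodes of dimension at most $D$ can be learned from $O_\kappa(D+1)$ samples. With $m$ samples, no estimator does noticeably better than the fraction of nodes of dimension $O_\kappa(m)$. Consequently, for all $m$ and $\delta$, Algorithm ScreenAndPrune with $\mathrm{poly}(1/\kappa)\,(m+\log(1/\delta))$ samples returns the exact neighborhoods of an expected fraction at least $p_m(\Theta)-\delta$ of the nodes.*

The algorithm runs in polynomial time and needs to know only $\kappa$. Taking $D=\log_2n$ and $\delta=n^{-2}$ recovers the $O_\kappa(\log n)$ guarantee of [KKMM] for the entire graph. Large resistances, which [KKMM] observed to defeat $\ell_1$ methods, make the dimension small and reduce the amount of data required.

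The proof views the $m$ observations of a variable as a line in $\mathbb R^m$. If many peers have nearly the same line, exchanging two of them changes the likelihood only moderately, so no estimator can tell them apart. If the lines are spread out, the neighbors of a node are among the few lines near its own. One difficulty is that a model can have arbitrarily many scales, so a line may be crowded by nodes that are not its peers. We rule this out with a packing argument that telescopes across scales.

#### An exact threshold

Define the *Green's function*
$$G_m(i)=\sum_{\text{peers }j\text{ of }i}r_{ij}^{-(m-1)/2}.$$

**Theorem 2** (Informal version of Theorem 6). *Fix $m\ge 2$ and $\kappa$. A positive fraction of the edges of a walk-summable GGM can be found from $m$ samples if and only if $G_m$ is bounded on a positive fraction of the nodes. In that case it suffices to join each variable to the one with which it has the largest absolute sample correlation.*

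No constant factor is lost in $m$. For the random walk, $G_m$ behaves like $\sum_t t^{-(m-1)/2}$, the series in Pólya's theorem for $\mathbb Z^{m-1}$. So four samples suffice and three do not. The theorem covers all critical cases, however slowly the series diverges.

#### Planar free fields

**Theorem 3** (Informal version of Theorem 7). *For the GFF on any bounded-degree planar graph, $(2+\epsilon)\log n/\log\log n$ samples suffice to recover almost all neighborhoods in polynomial time. On the square grid, $(2-\epsilon)\log n/\log\log n$ samples do not suffice to find a neighbor of any positive fraction of the nodes.*

### 1.3 Further Discussion

The closest work is [KKMM]. Our Lemma 2 restates two of their structural lemmas in scale-free form, and the second stage of our algorithm is a variant of their GreedyAndPrune. The guarantees in [ATHW, MVL, KKMM] all use at least order $\log n$ samples.

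Sublogarithmic sample sizes are known to suffice when the graph is a perfect matching with correlations tending to one. That case is studied as database alignment or geometric planted matching [DCK, KNW], and all-or-nothing thresholds are known for it [WYFM]. There the gain comes from very strong edges. In our examples every edge has constant strength, and the gain comes from the global geometry. A related question in continuous time is whether a Brownian path can be recovered from its unordered radial projection [PPPY].

Several ingredients are classical. Removing unknown scales is the Hunt–Stein argument. The link between transience and a range of linear size goes back to Dvoretzky and Erdős [DE]. Lemma 11 is modeled on Wiener's test [IM]. The packing argument in Lemma 8 is in the spirit of the Benjamini–Schramm lemma on isolation radii [BS]. The planar result uses a resistance estimate of Gurel-Gurevich and Nachmias [GN].

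We have not optimized the dependence on $\kappa$, which is worse than in [KKMM]. Our exact thresholds are for known mean and unknown scales. Theorem 4 holds for every GGM, but we do not address efficient learning outside the walk-summable class.

## 2 Preliminaries

**Notation.** We write $N(i)$ for the neighborhood of $i$ and $d\ge1$ for a bound on the degrees. Until Section 6, $C$ and $c$ denote positive absolute constants that may change between occurrences.

All our definitions and algorithms are invariant under rescaling, so we assume $\Sigma_{ii}=1$. Put
$$\sigma_i=\Theta_{ii}^{-1/2},\qquad s_{ij}=\sqrt{\operatorname{Var}(X_i\mid X_j)}=\sqrt{1-\Sigma_{ij}^2}.$$
Then $\sigma_i\le s_{ij}\le 1$ for $j\neq i$, and $r_{ij}=(s_{ij}/\sigma_i)^2$. For $h\in\{1,\frac12,\frac14,\dots\}$ define the *class* $V_h=\{i:h\le\sigma_i<2h\}$. Distinct nodes in one class are peers, and the peers of any node lie in three classes.

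Given $m\ge2$ samples, let $q=m-1$ and let $x_i\in\mathbb R^m$ list the observed values of $X_i$. The sine of the angle between two lines is a metric, since it is the operator norm of the difference of their projections. We denote it by $\operatorname{dist}$ and identify a nonzero vector with its line. For the same reason $s$ is a metric on the nodes. Set
$$\hat s_{ij}=\operatorname{dist}(x_i,x_j)=\frac{|P^\perp_{x_j}x_i|}{|x_i|},\qquad \nu_i=\min_{j\ne i}\hat s_{ij},$$
where $P_y^\perp$ is the projection orthogonal to $y$. A set is *$r$-separated* if its pairwise distances exceed $r$.

**Fact 1.** *For $0<r\le R$, an $r$-separated set of lines in a ball of radius $R$ has size at most $(6R/r)^q$.*

Indeed, a ball of radius $r\le1$ has uniform measure $c_q\int_0^ru^{q-1}(1-u^2)^{-1/2}du$ with $c_q\ge2/\pi$. This lies between $(r/2)^q$ and $r^q$, and the fact follows by comparing volumes.

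**Fact 2.** *If $g\sim N(0,I_m)$ and $\lambda\ge1$, each of the events $|g|>\lambda\sqrt m$ and $|g|<\sqrt m/\lambda$ has probability at most $(2/\lambda)^m$. If $Z\sim N(a,\tau^2I_q)$, then $\Pr(|Z|\le t\sqrt m)\le(3t/\tau)^q$.*

These follow from the Chernoff bound for $\chi^2_m$ and from bounding the Gaussian density by its maximum.

Write $x_i=\mu_i+\sigma_ig_i$, where $\mu_i=\mathbb E[x_i\mid x_{\sim i}]$. Then $g_i=\sigma_i\sum_j\Theta_{ij}x_j$ is standard Gaussian and independent of $x_{\sim i}=(x_j)_{j\ne i}$. Given $\lambda\ge1$, call $i$ *regular* if
$$\sqrt m/\lambda\le|x_i|\le\lambda\sqrt m\quad\text{and}\quad|g_i|\le\lambda\sqrt m .$$
A node is irregular with probability at most $3(2/\lambda)^m$.

**Lemma 1.** *Let $j\ne i$, and let $y$ be a line determined by $x_{\sim i}$. Then:*

1. $\Pr(\hat s_{ij}>\lambda^2s_{ij})\le2(2/\lambda)^m$.
2. $\Pr(i\text{ regular},\ \hat s_{ij}\le t)\le(3\lambda t/s_{ij})^q$.
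3. $\Pr(i\text{ regular},\ \operatorname{dist}(x_i,y)\le t\mid x_{\sim i})\le(3\lambda t/\sigma_i)^q$.

*Proof.* We have $x_i=\Sigma_{ij}x_j+s_{ij}z$, with $z$ standard Gaussian and independent of $x_j$. Hence $\hat s_{ij}=s_{ij}|P^\perp_{x_j}z|/|x_i|$, and Fact 2 gives the first two claims. For the third, apply Fact 2 to $P_y^\perp(\mu_i+\sigma_ig_i)$. ∎

## 3 Structural results for walk-summable models

In this section the model is walk-summable.

**Lemma 2.** *For all $i\ne j$ we have $|\Theta_{ij}|\le s_{ij}^{-2}$. If the model is $\kappa$-nondegenerate, then all degrees are at most $\kappa^{-2}$, and every edge satisfies*
$$\max(\sigma_i,\sigma_j)\le s_{ij}\le\min(\sigma_i,\sigma_j)/\kappa .$$

*Proof.* In the SDD scaling, $z^T\Theta z\ge|\Theta_{ij}|(z_i\pm z_j)^2$ for the appropriate sign. Therefore
$$\operatorname{Var}(X_i\mid X_j)^{-1}=\min\{z^T\Theta z:z_i=1,\ z_j=0\}\ge|\Theta_{ij}|.$$
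Multiplying by the same inequality with $i$ and $j$ exchanged gives $\Theta_{ij}^2\operatorname{Var}(X_i\mid X_j)\operatorname{Var}(X_j\mid X_i)\le1$. This is invariant under rescaling and proves the first claim.

On an edge we get $s_{ij}^2\le\sigma_i\sigma_j/\kappa\le s_{ij}\min(\sigma_i,\sigma_j)/\kappa$. Finally, diagonal dominance gives $\sum_{j\ne i}\Theta_{ij}^2/(\Theta_{ii}\Theta_{jj})\le1$, which bounds the degrees. ∎

From now on we take $d=\kappa^{-2}$ for such models. The next lemma says that, seen from one node, different distance scales are nearly uncorrelated.

**Lemma 3.** *Let $i,j,l$ be distinct. Let $\rho$ be the correlation of $X_j$ and $X_l$ given $X_i$, and let $\Delta=s_{ij}^2s_{il}^2(1-\rho^2)$.*

1. *If $s_{il}\ge2s_{ij}$, then $|\rho|\le4s_{ij}/s_{il}$ and $1-\rho^2\ge1/3$.*
2. *If $s_{ij},s_{il}\in[r,2r)$, then $\Delta\ge r^2s_{jl}^2/32$.*

*Proof.* Schur complements of SDD matrices are SDD, so the marginal on $\{i,j,l\}$ is walk-summable. The $(j,l)$ entry of its precision matrix has absolute value $|\rho|/((1-\rho^2)s_{ij}s_{il})$. By Lemma 2,
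$$\frac{|\rho|}{1-\rho^2}\le\frac{s_{ij}s_{il}}{s_{jl}^2}.\tag{1}$$
In the first case $s_{jl}\ge s_{il}/2$. The right side of (1) is then at most $4s_{ij}/s_{il}\le2$, which gives both bounds.

For the second claim, note that $\Delta$ is the determinant of the $3\times3$ covariance matrix, so it is symmetric in the three nodes. Apply (1), conditioning on the node opposite the longest side of the triangle. The right side is at most $1$, so the squared conditional correlation is at most $1/2$. Thus $\Delta$ is at least half the squared product of the two shortest sides. The longest side is below $4r$, so that product is at least $rs_{jl}/4$. ∎

**Lemma 4.** *Suppose the model is $\kappa$-nondegenerate, $i\notin U$ and $N(i)\not\subseteq U$. Then $\operatorname{Var}(X_i\mid X_U)\ge\sigma_i^2/(1-\kappa^2)$, and some $j\in N(i)\setminus U$ satisfies*
$$\operatorname{Var}(X_i\mid X_{U\cup\{j\}})\le(1-\kappa^8)\operatorname{Var}(X_i\mid X_U).$$

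*Proof.* Let $j$ be a neighbor outside $U$. Conditioning on all variables except $X_i$ and $X_j$ leaves $X_i$ with variance $\sigma_i^2/(1-\Theta_{ij}^2\sigma_i^2\sigma_j^2)$. This gives the first claim.

Conditioning on $X_U$ preserves both hypotheses on the model, so for the second claim we may renormalize and take $U=\emptyset$. The first claim, the identity $(\Theta\Sigma)_{ii}=1$ and Lemma 2 give
$$\kappa^2\le1-\sigma_i^2=-\sum_{j\in N(i)}\sigma_i^2\Theta_{ij}\Sigma_{ij}\le\sum_{j\in N(i)}|\Sigma_{ij}| .$$
So some neighbor has $|\Sigma_{ij}|\ge\kappa^4$. ∎

## 4 Information-theoretic lower bounds

This section applies to every GGM with degrees at most $d$. Fix $m\ge2$ and $\delta\in(0,1/2)$.

### 4.1 Exchanging nearby lines

A *symmetric rule* is a randomized estimator that depends only on the lines of $x_1,\dots,x_n$ and commutes, in distribution, with permutations of the nodes.

**Lemma 5.** *Some symmetric rule has average success probability at least $p_m(\Theta)-\delta$ on $\Theta$.*

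*Proof.* Take $f$ within $\delta/2$ of the supremum defining $p_m$. Draw a uniform permutation $\pi$, independent uniform signs, and independent $U_a$ uniform on $[-T,T]$. Run $f$ on the vectors $\pm e^{U_a}x_{\pi(a)}/|x_{\pi(a)}|$, and undo the permutation in its output. This is a symmetric rule.

Without the division by $|x_{\pi(a)}|$, the input to $f$ would be a sample from a random copy of $\Theta$. The division shifts $U_a$ by $-\log|x_{\pi(a)}|$. It therefore changes the law of the input and $\pi$ by at most $n\,\mathbb E\big|\log|x_1|\big|/(2T)$ in total variation. Take $T$ large. ∎

For $B\subseteq V_h$, define the *range* $\mathcal R(B)$ to be the largest size of an $h$-separated subset of the lines $\{x_i:i\in B\}$.

**Lemma 6.** *There is a set $S$ of non-isolated nodes, with $|S|\ge(p_m(\Theta)-2\delta)n$, such that every $B\subseteq S$ contained in one class satisfies*
$$\mathbb E\,\mathcal R(B)\ge|B|/A,\qquad A=C^md\,\delta^{-3}.$$

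*Proof.* Take the rule from Lemma 5. Let $F_{ia}(x)$ be the probability that it guesses $a$ at node $i$ on data $x$, and put $F_i=\sum_{a\in N(i)}F_{ia}$. The set $S=\{i:\mathbb EF_i\ge\delta\}$ has the required size and contains no isolated nodes.

Fix $B\subseteq S\cap V_h$. Let $\lambda=2(12/\delta)^{1/m}$, so that each node is irregular with probability at most $\delta/4$. Partition the space of lines into the Voronoi cells of a maximal $h/(2\lambda^2)$-separated set. The cells have diameter at most $h/\lambda^2$. The lines of $B$ are covered by $\mathcal R(B)$ balls of radius $h$, so by Fact 1 they occupy at most $(18\lambda^2)^q\mathcal R(B)$ cells.

Let $L_i$ count the nodes of $B$ in the cell of $i$, and let $I$ count the irregular nodes of $B$. At most $2I$ nodes of $B$ are irregular or lie in a cell where most nodes of $B$ are irregular. Hence
$$\sum_{i\in B}F_i\le2I+2\sum_{i,j\in B}\mathbf 1\{i,j\text{ regular and in one cell}\}\frac{F_i}{L_i}.\tag{2}$$

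For $i\neq j$, let $\epsilon=\operatorname{sign}\langle x_i,x_j\rangle$. Define $x'$ by changing only two vectors:
$$x_i'=\epsilon|x_i|\frac{x_j}{|x_j|},\qquad x_j'=\epsilon|x_j|\frac{x_i}{|x_i|}.$$
For $i=j$ let $x'=x$. This map is an involution that exchanges the two lines. In polar coordinates one sees that it preserves Lebesgue measure.

Suppose that $i\ne j$ are regular and in one cell. Then $e_a=x_a'-x_a$ satisfies $|e_a|\le\sqrt{2m}\,\sigma_a/\lambda$ for $a\in\{i,j\}$. Since $|\Theta_{ab}|\le1/(\sigma_a\sigma_b)$, the density $\varphi$ of the data obeys
$$\log\frac{\varphi(x)}{\varphi(x')}=\sum_{a\in\{i,j\}}\frac{\langle e_a,g_a\rangle}{\sigma_a}+\frac12\sum_{a,b\in\{i,j\}}\Theta_{ab}\langle e_a,e_b\rangle\le2\sqrt2\,m+4m\le7m .$$
Symmetry of the rule gives $F_i(x)\le\sum_{a\in N(i)\cup\{i\}}F_{ja}(x')$. Also $L_i(x)=L_j(x')$. After changing variables, the $(i,j)$ term of the sum in (2) has expectation at most
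$$e^{7m}\,\mathbb E\Big[\frac1{L_j}\sum_{a\in N(i)\cup\{i\}}F_{ja}\Big].$$

Each $a$ occurs here for at most $d+1$ values of $i$, and $\sum_aF_{ja}=1$. Moreover $\sum_{j\in B}1/L_j$ is the number of occupied cells. Taking expectations in (2) therefore gives
$$\delta|B|\le\frac\delta2|B|+2(d+1)e^{7m}(18\lambda^2)^q\,\mathbb E\mathcal R(B).$$
The lemma follows because $\lambda^{2q}\le4^m(12/\delta)^2$. ∎

### 4.2 From range to dimension

**Lemma 7.** *The set $S$ of Lemma 6 satisfies, for every node $j$, every class $V_h$ and every $r\ge h$,*
$$\#\{i\in S\cap V_h:s_{ij}\le r\}\le A'(r/h)^q,\qquad A'=C^m(d/\delta)^9 .$$

*Proof.* Let $B$ be the set being counted, and choose $\lambda$ with $2(2/\lambda)^m=1/(2A)$. By Lemma 1(1), the expected number of lines of $B$ farther than $\lambda^2r$ from $x_j$ is at most $|B|/(2A)$. By Fact 1,
$$|B|/A\le\mathbb E\mathcal R(B)\le(6\lambda^2r/h)^q+|B|/(2A).$$
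Thus $|B|\le C^mA^3(r/h)^q$. ∎

Let $\Phi(D)$ be the fraction of nodes that are non-isolated and have dimension at most $D$.

**Theorem 4.** *Every GGM with degrees at most $d$ satisfies, for $m\ge2$ and $\delta\in(0,1/2)$,*
$$p_m(\Theta)\le\Phi\big(C(m+\log(d/\delta))\big)+3\delta .$$
*If $\Theta_{ii}\Sigma_{ii}\le T$ for all $i$, then also $p_m(\Theta)\le2\delta+(d/\delta)^9(CT)^{m/2}/n$.*

*Proof.* Fix a node $j$. Split its peers in $S$ into three classes, and split each class into shells $2^th\le s_{ij}<2^{t+1}h$ with $t\ge0$. Lemma 7 gives
$$\sum_{\text{peers } i\in S\text{ of }j}r_{ij}^{-m/2}\le3\sum_{t\ge0}A'2^{(t+1)q}\,2^{(1-t)m}=3\cdot4^mA'.$$
Summing over $j$ yields $\sum_{i\in S}G_{m+1}(i)\le3\cdot4^mA'n$. So all but $\delta n$ nodes of $S$ have $G_{m+1}(i)\le M:=3\cdot4^mA'/\delta$. Such a node has at most $Mt^{m/2}$ peers with $r_{ij}\le t$. Its dimension is therefore at most $\max(m/2,\log_2M)$, which proves the first claim.

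For the second, every nonempty class has $h>1/(2\sqrt T)$. Apply Lemma 7 with $r=1$ and sum over the classes to get $|S|\le2A'(2\sqrt T)^q$. ∎

## 5 Instance-optimal structure learning

### 5.1 Most lines are far from all other lines

The hypothesis of the next lemma involves only nodes of $S$ in a common class. Its conclusion concerns the distance to all $n-1$ other lines.

**Lemma 8.** *Let $M\ge1$ and $\delta\in(0,1/2)$. Let $S$ be a set of nodes such that*
$$\sum_{j\in S\cap V_h,\ j\neq i}(h/s_{ij})^q\le M\qquad\text{for all $h$ and all } i\in S\cap V_h.\tag{3}$$
*Then $\sum_{i\in S}\Pr(\nu_i\le\eta\sigma_i)\le\delta n$, where $\eta=c(\delta^7/M)^{4/m}$.*

*Proof.* Since $\sigma_i<2h$ on $V_h$, it is enough to bound the expected number of $i\in S$ with $\nu_i\le\eta h$ and then halve $c$. Set
$$\lambda=2(12/\delta)^{1/m},\quad Q=\frac{4M(33\lambda^3)^q}{\delta},\quad L=\Big\lceil\log_2\frac{12\lambda^2}{\eta}\Big\rceil,\quad\beta=\Big\lceil\frac{4(Q+1)L}{\delta}\Big\rceil .$$

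For $i\in S\cap V_h$, let $y_i$ be the line of $\mu_i$, or a fixed line if $\mu_i=0$. If $i$ is regular, then $\operatorname{dist}(x_i,y_i)\le\sigma_i|g_i|/|x_i|\le2\lambda^2h$. Among the lines $x_j$ with $j\ne i$ that lie within $3\lambda^2h$ of $y_i$, choose a largest $\eta h$-separated subset $E_i$. This choice can be made using only $x_{\sim i}$. Call $i$ *crowded* if more than $Q$ other nodes of $S\cap V_h$ have $\hat s_{ij}\le11\lambda^2h$.

We show that each of the following four groups has expected size at most $\delta n/4$.

*Irregular nodes.* This follows from the choice of $\lambda$.

*Regular crowded nodes.* This follows from Lemma 1(2), hypothesis (3) and Markov's inequality.

*Regular uncrowded nodes with $|E_i|>\beta$.* Here the bound is deterministic. Let $J_h$ be the set of these nodes in $V_h$. Greedily choose $J_h'\subseteq J_h$ whose lines are $11\lambda^2h$-separated, with $|J_h'|\ge|J_h|/(Q+1)$. Let $\mathrm{Pack}(r)$ be the largest size of an $r$-separated subset of all $n$ lines.

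Start with a largest $12\lambda^2h$-separated subset. For each $i\in J_h'$, delete its points within $6\lambda^2h$ of $x_i$; there is at most one such point. Then insert all the sets $E_i$ for $i\in J'_h$. Each $E_i$ lies within $5\lambda^2h$ of $x_i$, so the result is $\eta h$-separated. Hence
$$\beta|J_h'|\le\mathrm{Pack}(\eta h)-\mathrm{Pack}(12\lambda^2h)\le\mathrm{Pack}(\eta h)-\mathrm{Pack}(2^L\eta h).$$
Summed over dyadic $h$, the right side telescopes to at most $Ln$. So $\sum_h|J_h|\le(Q+1)Ln/\beta\le\delta n/4$.

*Regular nodes with $|E_i|\le\beta$ and $\nu_i\le\eta h$.* The line nearest to $x_i$ is within $3\lambda^2h$ of $y_i$. By maximality it is within $\eta h$ of $E_i$, so $x_i$ is within $2\eta h$ of $E_i$. By Lemma 1(3), node $i$ belongs to this group with probability at most $\beta(6\lambda\eta)^q$. Using $L\le7\lambda\eta^{-1/2}$ and $q-\frac12\ge m/4$, we get
$$\beta(6\lambda\eta)^q\le C^mM\delta^{-6}\eta^{m/4}\le\delta/4$$
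when $c$ is small enough. ∎

### 5.2 Screening

Let $\widehat V_i(U)$ be the residual sum of squares from regressing $X_i$ on $X_U$ in a second batch of $m_2$ samples, divided by $m_2-|U|$. Let $K=(2/\kappa)^{C_0}$, where $C_0$ is a sufficiently large absolute constant.

> **Algorithm ScreenAndPrune**$(\kappa,m_1,m_2)$
>
> 1. From the first $m_1$ samples, compute all $\hat s_{ij}$ and $\nu_i$.
> 2. For each node $i$:
>    - (a) Set $\mathcal C(i)=\{j\ne i:\hat s_{ij}\le K\min(\nu_i,\nu_j)\}$ and $U=\emptyset$.
>    - (b) Repeat $2+\lceil2\kappa^{-8}\log(2/\kappa^2)\rceil$ times, or until $U=\mathcal C(i)$: add to $U$ the node $j\in\mathcal C(i)\setminus U$ that minimizes $\widehat V_i(U\cup\{j\})$.
>    - (c) Return $\{j\in U:\widehat V_i(U\setminus\{j\})>(1+\kappa^2/2)\widehat V_i(U)\}$.

The algorithm uses $\mathrm{poly}(1/\kappa)\,n^2(m_1+m_2)$ arithmetic operations. For the rest of this section the model is walk-summable and $\kappa$-nondegenerate, and $\delta\in(0,1/2)$.

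**Lemma 9.** *Let $D\ge 0$ and $m_1\ge\max(2D+2,\log(1/\delta))$. Almost surely $|\mathcal C(i)|\le(12K^2)^{m_1}$ for all $i$. The expected number of nodes with $\dim(i)\le D$ and $N(i)\not\subseteq\mathcal C(i)$ is at most $\delta n$.*

*Proof.* Write $m=m_1$. Distinct $j,l\in\mathcal C(i)$ satisfy $\hat s_{jl}\ge\nu_j\ge\hat s_{ij}/K\ge\nu_i/K$, and both lines lie within $K\nu_i$ of $x_i$. Since $\nu_i>0$ almost surely, Fact 1 gives the size bound.

Let $S$ consist of the nodes of dimension at most $D$ together with their neighbors. We verify (3) for $S$. Consider the nodes of $S\cap V_h$ in an $s$-ball of radius $r\ge h$. Assign to each of them a representative of dimension at most $D$, either itself or a neighbor.

By Lemma 2, a representative is within $2h/\kappa$ of its node and has $\sigma\in[\kappa h,2h/\kappa]$. So the representatives lie in at most $3/\kappa$ classes. Two of them in the same class are peers with $r_{ii'}\le36r^2/(\kappa^4h^2)$. Each one represents at most $d+1$ nodes. The number of nodes of $S\cap V_h$ in the ball is therefore at most
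$$(d+1)\cdot\frac3\kappa\cdot2\Big(\frac{72r^2}{\kappa^4h^2}\Big)^D\le(2/\kappa)^{Cm}(r/h)^{q-1}.$$
Summing over dyadic shells gives (3) with $M=(2/\kappa)^{Cm}$.

Apply Lemma 8 with $\delta/(2d+2)$ in place of $\delta$. Since $m\ge\log(1/\delta)$, we may take $\eta=(\kappa/2)^C$. In expectation, at most $\delta n/2$ nodes $i$ of dimension at most $D$ have some $j\in N(i)\cup\{i\}$ with $\nu_j\le\eta\sigma_j$.

Next apply Lemma 1(1) with $\lambda=11/\kappa$, for which $2d(2/\lambda)^m\le\delta/2$. In expectation, at most $\delta n/2$ nodes have an incident edge with $\hat s_{ij}>\lambda^2s_{ij}$. At every remaining node $i$ of dimension at most $D$, each neighbor $j$ satisfies
$$\hat s_{ij}\le\frac{\lambda^2}{\kappa}\min(\sigma_i,\sigma_j)\le\frac{\lambda^2}{\kappa\eta}\min(\nu_i,\nu_j)\le K\min(\nu_i,\nu_j).\qquad∎$$

### 5.3 Structure recovery

**Lemma 10.** *Condition on the first batch, and suppose that $N(i)\subseteq\mathcal C(i)$. If $m_2\ge(2/\kappa)^C\log((|\mathcal C(i)|+1)/\delta)$, then step 2 returns $N(i)$ with probability at least $1-\delta$.*

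*Proof.* Let $V(U)=\operatorname{Var}(X_i\mid X_U)$ and $\epsilon=\kappa^8/8$. The ratio $\widehat V_i(U)/V(U)$ is distributed as $\chi^2_k/k$ with $k=m_2-|U|$. It lies outside $[1-\epsilon,1+\epsilon]$ with probability at most $2e^{-k\epsilon^2/8}$. By a union bound, with probability at least $1-\delta$ it lies in this interval for every $U\subseteq\mathcal C(i)$ of size at most the number of iterations. Assume this event.

Suppose that $i$ has a neighbor. By Lemma 2, $V(U)\le2\sigma_i^2/\kappa^2$ after the first iteration. While a neighbor is missing, Lemma 4 shows that each iteration multiplies $V(U)$ by at most
$$\frac{1+\epsilon}{1-\epsilon}(1-\kappa^8)\le1-\kappa^8/2 .$$
Since $V(U)\ge\sigma_i^2$ always, the loop ends with $N(i)\subseteq U$. This inclusion is trivial if $i$ is isolated.

Now $V(U)=\sigma_i^2$. For a non-neighbor $j$, the ratio $\widehat V_i(U\setminus\{j\})/\widehat V_i(U)$ is at most $1+3\epsilon<1+\kappa^2/2$. For a neighbor, Lemma 4 shows that it is at least $(1-2\epsilon)/(1-\kappa^2)>1+\kappa^2/2$. ∎

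**Theorem 5.** *Fix a $\kappa$-nondegenerate walk-summable GGM, $D\ge0$ and $\delta\in(0,1/2)$. Run ScreenAndPrune with $m_1\ge\max(2D+2,\log(1/\delta))$ and $m_2\ge(2/\kappa)^Cm_1$. The expected number of nodes of dimension at most $D$ whose neighborhood is not returned exactly is at most $2\delta n$.*

*Proof.* Combine Lemmas 9 and 10. ∎

**Corollary 1.** *Fix a $\kappa$-nondegenerate walk-summable GGM, $m\ge2$ and $\delta\in(0,1/2)$. With $(2/\kappa)^C(m+\log(1/\delta))$ samples, ScreenAndPrune returns the exact neighborhoods of an expected fraction at least $p_m(\Theta)-\delta$ of the nodes.*

*Proof.* Apply Theorems 4 and 5 with $\delta/5$ in place of $\delta$, taking $D=C(m+\log(5d/\delta))$ and $d=\kappa^{-2}$. ∎

## 6 The exact number of samples for weak recovery

The *nearest line rule* guesses at node $i$ the node $j\ne i$ that minimizes $\hat s_{ij}$.

**Theorem 6.** *Fix $m\ge2$ and $\kappa>0$. For a sequence of $\kappa$-nondegenerate walk-summable GGMs with $n\to\infty$, the following are equivalent.*

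1. *$\liminf p_m(\Theta)>0$.*
2. *With $m$ samples, the expected fraction of nodes at which the nearest line rule finds a neighbor has positive lower limit.*
3. *There are $M,\gamma>0$ such that, for all large $n$, at least $\gamma n$ non-isolated nodes satisfy $G_m(i)\le M$.*

In this section constants may depend on $m$, $\kappa$ and the constants in the statement being assumed. They do not depend on $n$ or on the class $V_h$. The nearest line rule performs identically on all copies of $\Theta$, so statement 2 implies statement 1.

### 6.1 A bounded Green's function suffices

*Proof that 3 implies 2.* The nodes in statement 3 satisfy hypothesis (3) of Lemma 8. Apply that lemma with $\delta=\gamma/4$. For a constant $\eta>0$, at least $\gamma n/2$ non-isolated nodes $j$ have $\Pr(\nu_j>\eta\sigma_j)\ge1/2$.

Fix such a node $j$ and a neighbor $i$. Consider the following event, which is determined by $x_{\sim i}$:
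$$\hat s_{jl}>\eta\sigma_j\ \text{ for all }l\notin\{i,j\},\qquad|P^\perp_{x_j}\mu_i|\le\Lambda\sigma_i,\qquad|\mu_i|+\sigma_i\ge1/\Lambda .$$
The first condition has probability at least $1/2$. For the second, $\mathbb E|P^\perp_{x_j}\mu_i|^2\le qs_{ij}^2\le q\sigma_i^2/\kappa^2$. If the third fails, the standard Gaussian vector $x_i$ has norm at most $(1+|g_i|)/\Lambda$. So for a large constant $\Lambda$, the event has probability at least $1/4$.

Condition on $x_{\sim i}$ in this event. Let $a$ be the length of the component of $\mu_i$ along $x_j$. Then $a+\sigma_i\ge1/(\Lambda(\Lambda+1))$. With constant probability, the component of $x_i=\mu_i+\sigma_ig_i$ along $x_j$ has length at least $a+\sigma_i$. Independently, for any fixed $\epsilon>0$, its orthogonal component has length at most $\epsilon\sigma_i$ with constant probability. When both happen,
$$\hat s_{ij}\le\epsilon\Lambda(\Lambda+1)\sigma_j/\kappa<\eta\sigma_j/2,$$
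provided $\epsilon$ is small enough. By the triangle inequality, the rule then guesses $j$ at node $i$.

We have found at least $\gamma n/2$ distinct ordered edges $(i,j)$, each of which is guessed with constant probability. Summing these probabilities proves statement 2. ∎

### 6.2 A bounded Green's function is necessary

Assume statement 1. Lemmas 6 and 7, with a small constant $\delta$, give a set $S$ of at least $cn$ non-isolated nodes, with $A$ and $A'$ constant. Volume growth alone does not bound $G_m$, because each distance scale can contribute a constant. We show that many small contributions would force many near-collisions of lines, contradicting the lower bound on the range.

Fix a class and let $S_h=S\cap V_h$. For $i,j\in S_h$, put $w_{ij}=(h/s_{ij})^q$ if $i\ne j$, and $w_{ii}=1$. The shells
$$\mathrm{Sh}_t(i)=\{j\in S_h:2^th\le s_{ij}<2^{t+1}h\},\qquad t\ge0,$$
partition $S_h\setminus\{i\}$. By Lemma 7,
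$$\sum_{j\in\mathrm{Sh}_t(i)}w_{ij}\le C.\tag{4}$$
Call weights $a_j\in[0,1]$ on $S_h\setminus\{i\}$ *admissible at $i$* if every shell satisfies
$$\sum_{j,l\in\mathrm{Sh}_t(i)}a_ja_lw_{jl}\le\sum_{j\in\mathrm{Sh}_t(i)}a_j .$$
Let $W(i)$ be the maximum of $\sum_ja_jw_{ij}$ over admissible weights, and let
$$H_i=\#\{j\in S_h\setminus\{i\}:|P^\perp_{x_i}x_j|\le h\}.$$

**Lemma 11.** *If $W(i)>0$, then $\Pr(H_i\le cW(i))\le C/W(i)$.*

*Proof.* Take optimal weights, and set them to zero on either all even shells or all odd shells. Choose the parity so that $\alpha=\sum_t\alpha_t\ge W(i)/2$, where $\alpha_t=\sum_{j\in\mathrm{Sh}_t(i)}a_jw_{ij}$.

Condition on $x_i$. In an orthonormal basis of $x_i^\perp$, the vectors $Z_j=P^\perp_{x_i}x_j$ consist of $q$ independent copies of a centered Gaussian field with covariance $\operatorname{Cov}(X_j,X_l\mid X_i)$. Let $\xi_j=\mathbf 1\{|Z_j|\le h\}$ and $Y=\sum_ja_j\xi_j\le H_i$. Let $v$ be the volume of the unit ball in $\mathbb R^q$ divided by $(2\pi)^{q/2}$. Bounding the densities gives
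$$vw_{ij}e^{-h^2/(2s_{ij}^2)}\le\mathbb E\xi_j\le vw_{ij},$$
and, for $j\ne l$, in the notation of Lemma 3,
$$\mathbb E\xi_j\xi_l\le v^2h^{2q}\Delta^{-q/2}=v^2w_{ij}w_{il}(1-\rho^2)^{-q/2}.$$
In particular $\mathbb EY\ge c\alpha$.

Suppose $j$ and $l$ both lie in shell $t$. Lemma 3(2) gives $\mathbb E\xi_j\xi_l\le C2^{-tq}w_{jl}$, and this bound also holds for $j=l$. By admissibility, these pairs contribute at most $C\alpha_t$ to $\operatorname{Var}Y$.

Suppose instead that $j$ lies in shell $t$ and $l$ in shell $u\ge t+2$. Lemma 3(1) gives $(1-\rho^2)^{-q/2}\le1+C4^{t-u}$. Hence
$$\operatorname{Cov}(\xi_j,\xi_l)\le Cw_{ij}w_{il}\,(4^{t-u}+4^{-t}).$$
Since $\alpha_t\le C$ by (4),
$$\operatorname{Var}Y\le C\alpha+C\sum_u\alpha_u\sum_{t<u}(4^{t-u}+4^{-t})\le C\alpha .$$
Chebyshev's inequality completes the proof. ∎

**Lemma 12.** *There is a set $S_h'\subseteq S_h$, with $|S_h'|\ge|S_h|/2$, on which $W\le C$.*

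*Proof.* Let $B=\{i\in S_h:W(i)>M_0\}$, and let $J\subseteq B$ index a largest $h$-separated set of its lines. By Lemma 11, the expected number of $i\in B$ with $H_i\le cM_0$ is at most $C|B|/M_0$. The number of other nodes in $J$ is at most $\sum_{i\in J}H_i/(cM_0)$.

A node $j$ contributes to $H_i$ only if $\hat s_{ij}\le h/|x_j|$. Fact 1 therefore gives
$$\sum_{i\in J}H_i\le\sum_{j\in S_h}6^q\max(1,|x_j|^{-q}).$$
Since $q<m$, the right side has expectation at most $C|S_h|$. Altogether,
$$|B|/A\le\mathbb E\mathcal R(B)\le C|S_h|/M_0 .$$
Take $M_0$ to be a large constant and $S_h'=S_h\setminus B$. ∎

**Lemma 13.** *There is a set $S_h''\subseteq S_h$, with $|S_h''|\ge|S_h|/4$, such that $\sum_{l\in S_h''}w_{jl}\le C$ for all $j\in S_h''$.*

*Proof.* For $j\in S_h'$, let $\Gamma_t(j)$ be the sum of $w_{jl}$ over $l\in S_h'$ with $s_{jl}<2^th$. Then $\Gamma_0(j)=1$. By (4) the increments of $\Gamma_t(j)$ are bounded, so $\Gamma_{t+2}(j)\le C\Gamma_t(j)$.

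For $i\in S_h'$, give weight $a_j=1/\Gamma_{t+2}(j)$ to each $j\in S_h'\cap\mathrm{Sh}_t(i)$, and weight zero to nodes outside $S_h'$. Two nodes of this shell are less than $2^{t+2}h$ apart. So, with all sums taken over $S_h'\cap\mathrm{Sh}_t(i)$,
$$\sum_{j,l}a_ja_lw_{jl}\le\sum_ja_j^2\sum_lw_{jl}\le\sum_ja_j .$$
The weights are therefore admissible.

Now sum over $i$. Since $j\in\mathrm{Sh}_t(i)$ exactly when $i\in\mathrm{Sh}_t(j)$,
$$C|S_h'|\ge\sum_{i\in S_h'}W(i)\ge\sum_{j\in S_h'}\sum_{t\ge0}\frac{\Gamma_{t+1}(j)-\Gamma_t(j)}{\Gamma_{t+2}(j)}\ge c\sum_{j\in S_h'}\log\Gamma_\infty(j).$$
The last step uses $\Gamma_{t+2}\le C\Gamma_t$ and $z-1\ge\log z$. By Markov's inequality, $\Gamma_\infty\le C$ on at least half of $S_h'$. ∎

*Proof that 1 implies 3.* Let $j$ be any node, and let $i_0$ be the node of $S_h''\setminus\{j\}$ nearest to it, if this set is nonempty. Then $s_{i_0j}\ge h$, and $s_{ii_0}\le2s_{ij}$ for every $i\in S''_h\setminus\{j\}$. Lemma 13 gives
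$$\sum_{i\in S_h''\setminus\{j\}}(h/s_{ij})^q\le C .$$
Let $S''=\bigcup_hS_h''$. The peers of each $j$ lie in three classes, so summing over $j$ gives $\sum_{i\in S''}G_m(i)\le Cn$. Since $|S''|\ge|S|/4\ge cn$, Markov's inequality gives statement 3. ∎

## 7 Gaussian free fields

Consider the GFF on a connected graph with unit edge weights and degrees at most $d$, pinned to zero at one vertex $o$. It is walk-summable and $(1/d)$-nondegenerate. In the original scaling,
$$\Theta_{ii}=\deg(i),\qquad\Sigma_{ii}=R_{\rm eff}(i,o),\qquad\operatorname{Var}(X_i\mid X_j)=R_{\rm eff}(i,\{j,o\}).$$
Effective conductance to a set is monotone and subadditive in the set (see [GN, Section 2.2]). Hence
$$\tfrac12\min\big(R_{\rm eff}(i,j),R_{\rm eff}(i,o)\big)\le r_{ij}\le d\,R_{\rm eff}(i,j).\tag{5}$$

**Example 1** (Gaussian random walk). Take the path $0,1,\dots,n$ with $o=0$. The peers of $i$ include all $j\in[i/2,i)$, and every peer is at most $8i$. By (5), $r_{ij}\asymp|i-j|$ for peers. All dimensions are therefore bounded. By Theorem 5, $O(\log(1/\delta))$ samples recover an expected $1-\delta$ fraction of the neighborhoods, for every $n$.

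The function $G_m(i)$ is uniformly bounded for $m\ge4$, and it tends to infinity with $i$ for $m\le3$. By Theorem 6, $p_3\to0$ while $\liminf p_4>0$.

**Example 2** (Sierpinski gasket). On the finite gasket graphs, resistance balls of radius $t$ have size $\asymp t^\beta$ up to the diameter, where $\beta=\log3/\log(5/3)\approx2.15$; see [B]. Statement 3 of Theorem 6 becomes $m-1>2\beta$. Weak recovery therefore takes exactly six samples.

**Example 3** (Cubic lattice). Resistances in a cube in $\mathbb Z^3$ are bounded. By the second part of Theorem 4, even weak recovery takes $\Omega(\log n)$ samples.

Planar graphs never need this many. We use the following estimate.

**Lemma 14** ([GN, Lemma 3.6]). *For each $d$ there is $c>0$ with the following property. In a finite planar graph with degrees at most $d$, for every $k\ge1$, all but a $c^{-1}k^{-1/3}\log k$ fraction of the vertices $i$ have a set $B_i$ with $|B_i|\le k/c$ such that the effective resistance from $i$ to the complement of $B_i$ is at least $c\log k$.*

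**Theorem 7.** *Fix $d$ and $\epsilon\in(0,1)$.*

1. *For the GFF on any connected planar graph with degrees at most $d$, ScreenAndPrune with $(2+\epsilon+o(1))\log n/\log\log n$ samples returns the exact neighborhoods of an expected $1-o(1)$ fraction of the nodes.*
2. *For the GFF on the square grid, $p_m\to0$ if $m\le(2-\epsilon)\log n/\log\log n$.*

*Proof.* Constants here may depend on $d$. All resistances in the grid are $O(\log n)$. The second part of Theorem 4, with $T=O(\log n)$, gives $p_m\le2\delta+o(1)$ for every fixed $\delta$. This proves the second claim.

For the first, let $t=(\log n)^{1-\epsilon/10}$. By Lemma 14, all but $o(n)$ nodes $i$ have a set $B_i$ of size at most $e^{Ct}$ such that $R_{\rm eff}(i,j)\ge t$ for $j\notin B_i$. Among these nodes, those with $R_{\rm eff}(i,o)<t/2$ are at pairwise resistance less than $t$, so there are at most $e^{Ct}=o(n)$ of them. Discard them, along with the at most $d$ isolated nodes of the model.

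By (5), every remaining node has $r_{ij}\ge t/4$ for all $j\notin B_i$. Hence
$$\dim(i)\le\max\Big(Ct,\frac{\log n}{\log(t/2)}\Big)=:D .$$
Take $m_1=\lceil(2+\epsilon)\log n/\log\log n\rceil$ and $\delta=e^{-t}$. For large $n$ we have $m_1\ge\max(2D+2,t)$. By Lemma 9, the expected number of remaining nodes with $N(i)\not\subseteq\mathcal C(i)$ is $o(n)$.

It remains to show that the candidate sets are small. Fix a remaining node $i$ and take $\lambda=4$. By Lemmas 1(1) and 2, with probability $1-o(1)$ node $i$ is regular and $\nu_i\le16\sigma_i/\kappa$. In that case every $j\in\mathcal C(i)$ has $\hat s_{ij}\le C\sigma_i$. By Lemma 1(2), the probability that $i$ is regular and some $j\notin B_i$ satisfies this inequality is at most
$$n\,(C/\sqrt t)^{m_1-1}=n^{1-(1+\epsilon/2)(1-\epsilon/10)+o(1)}=o(1).$$
So $|\mathcal C(i)|\le e^{Ct}$ with probability $1-o(1)$. Lemma 10 now applies with $m_2=O(t)=o(m_1)$. ∎
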